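\documentclass[12pt,a4paper]{article}

\usepackage{amsmath, amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Least Favourable Martingale Measures\\ for Convex Hedging in Brownian Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex risk of a hedging shortfall is minimized by superhedging a modified claim. \citet{Rud07} describes this claim by a Neyman--Pearson test against a least favourable mixture of equivalent martingale measures. We study how far this description reaches, for continuous prices and real-valued convex risk measures on $L^1$. With equivalent measures it fails, for some digital claim, in every incomplete market. With absolutely continuous measures it holds for all claims, provided that for every $s>0$ some martingale density is bounded below by a strictly positive random variable known at time $s$.

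Our main result is the converse, in markets where all martingales are continuous and there is both a traded and an untraded Brownian motion. If the condition fails, then for every law-invariant risk measure and every $\varepsilon\in(0,1)$ we construct a bounded claim that has no least favourable martingale measure at any positive capital up to $1-\varepsilon$ times its superhedging price. In the Black--Scholes model with an untraded factor, the condition holds only for zero drift. In the Heston model with excess return proportional to the variance, it amounts to an explicit threshold for the correlation.
\end{abstract}

\section{Introduction}
The seller of a claim $H$ who has less capital than the superhedging price must accept a shortfall. \citet{FL99,FL00} showed that the best strategy superhedges a smaller claim $\widetilde\varphi H$, where $\widetilde\varphi$ is an optimal randomized test. \citet{Nak04} treated coherent risk measures in this way, and \citet{Rud07} convex ones. The main theorem of the latter paper states that $\widetilde\varphi$ compares two densities, one supplied by the risk measure and the other by a least favourable mixture of equivalent martingale measures. Such a mixture reduces the infinitely many budget constraints of an incomplete market to a single one. In this paper we ask in which markets it exists.

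Two kinds of existence results are known. \citet{Cvi00} and \citet{CK01} enlarge the set of densities, so that the dual solution need not come from a martingale measure. \citet{RK10} avoid the enlargement by assuming weak compactness, which fails in the incomplete Brownian markets studied here. In utility maximization, the dual optimizer can fail to be a martingale measure \citep{KS99}, in particular in the presence of an unspanned endowment \citep{LSZ16}. \citet{KW16} give a sufficient condition of Muckenhoupt type and a market in which its exponent cannot be improved. They need risk aversion bounded away from zero, which excludes the piecewise linear criterion of a testing problem. Lower bounds on martingale densities were studied for their own sake by \citet{RS06} and \citet{Rok08}. None of these works gives a necessary and sufficient condition on the market for the existence of least favourable martingale measures.

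We work with continuous prices. First we observe that the theorem of \citet{Rud07}, as stated, fails in every incomplete market, so that absolutely continuous martingale measures must be admitted. The answer is then governed by the following condition.
\begin{itemize}
\item[(LB)] For every $s\in(0,T]$ there are an equivalent local martingale measure $P^*$ and an $\cF_s$-measurable random variable $\xi>0$ such that $dP^*/dP\geq\xi$.
\end{itemize}
Under (LB), a least favourable measure exists for every claim, every capital and every real-valued convex risk measure on $L^1$. Our main theorem shows that in incomplete Brownian markets (Assumption~\ref{ass}) no weaker condition will do. This remains true if one considers only bounded claims and one fixed law-invariant risk measure, such as the expected loss or Average Value at Risk. The counterexample is built inside the given market, whose coefficients need not be Markovian, smooth or bounded. One of its ingredients is the strict local martingale of \citet{DS98}.

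Both cases occur in the Heston model. Let the excess return be $\mu>0$ times the variance, let $\kappa$ be the speed of mean reversion and $\sigma$ the volatility of the variance. Then least favourable measures exist for all claims exactly when the correlation $r\in(-1,1)$ satisfies $r\leq-\mu\sigma/(2\kappa)$.

Section~\ref{sec2} states the hedging problem and its dual. Section~\ref{sec3} deals with equivalent martingale measures. In Section~\ref{sec4} we prove that (LB) is sufficient and then that it is necessary. Section~\ref{sec5} evaluates the condition in the Black--Scholes and Heston models.

\section{Formulation of the Problem}\label{sec2}
Let $(\Omega,\cF,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\cF_0$ trivial and $\cF=\cF_T$. Discounted prices form a continuous $\R^d$-valued semimartingale $S$. We write $Z_Q=dQ/dP$, and relations between random variables hold almost surely. The set $\cP$ of equivalent local martingale measures is assumed to be nonempty. Let $\cP^a$ be the set of absolutely continuous local martingale measures and put
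\[
 \cZ=\{yZ_{P^*}:\ y\geq0,\ P^*\in\cP^a\}.
\]
This is a closed convex cone in $L^1$. It contains the density of every mixture $\int P^*\,d\lambda(P^*)$, where $\lambda$ is a finite measure on $\cP$ or on $\cP^a$.

Let $\cX$ be the set of nonnegative value processes $X=X_0+\int\pi\,dS$. By the superhedging theorem, a random variable $f\geq0$ satisfies $\sup_{P^*\in\cP}E^{P^*}[f]\leq v$ if and only if $f\leq X_T$ for some $X\in\cX$ with $X_0=v$ \citep{DS06}. A \emph{claim} is a nonnegative $H\in L^1$ whose superhedging price $U_0=\sup_{P^*\in\cP}E^{P^*}[H]$ lies in $(0,\infty)$. A \emph{capital} is a number $v\in(0,U_0)$.

A \emph{risk measure} is a convex, decreasing map $\rho:L^1\to\R$ with $\rho(0)=0$ and $\rho(f+c)=\rho(f)-c$ for $c\in\R$. Such a map is continuous and subdifferentiable \citep[Proposition~3.1]{RuSh06}. Hence, with $\cQ$ the set of probability measures that have a bounded density,
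\begin{equation}\label{rep}
 \rho(-L)=\max_{Q\in\cQ}\{E^Q[L]-\alpha(Q)\},\qquad
 \alpha(Q)=\sup_{L\in L^1}\{E^Q[L]-\rho(-L)\}\geq0 .
\end{equation}
We denote by $\cQ(L)$ the set of maximizers in (\ref{rep}).

\begin{remark}
\citet[Assumption~4.1]{Rud07} allows the value $+\infty$ but requires $\rho$ to be finite and continuous at one point. This gives the same class. Indeed, $\rho$ is then finite on a ball, and every element of $L^1$ differs from a point of this ball by a bounded random variable.
\end{remark}

Let $R_0$ be the set of measurable $\varphi:\Omega\to[0,1]$ with $\sup_{P^*\in\cP}E^{P^*}[\varphi H]\leq v$. We use Theorems~3.1, 4.3 and~4.5 of \citet{Rud07}, which are not affected by our counterexamples. They state that the minima in
\begin{equation}\label{primal}
 p=\min_{X\in\cX,\,X_0=v}\rho\big(-(H-X_T)^+\big)=\min_{\varphi\in R_0}\rho\big((\varphi-1)H\big)
\end{equation}
are attained and equal, and that some $\widetilde Q\in\cQ$ satisfies
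\begin{equation}\label{outer}
 p=\min_{\varphi\in R_0}E^{\widetilde Q}[(1-\varphi)H]-\alpha(\widetilde Q).
\end{equation}
Every shortfall $(H-X_T)^+$ in (\ref{primal}) equals $(1-\varphi)H$ for some $\varphi\in R_0$. The dual functional of that paper, with $Z$ standing for the density of the mixture, is
\[
 d(Q,Z)=E[H(Z_Q\wedge Z)]-vE[Z]-\alpha(Q),\qquad (Q,Z)\in\cQ\times\cZ .
\]

\begin{definition}
A pair $(Q,Z)\in\cQ\times\cZ$ is least favourable if $d(Q,Z)=p$.
\end{definition}

The usual complementary slackness argument links such pairs to the $0$-$1$-structure of optimal tests.

\begin{lemma}\label{slack}
We have $d\leq p$ on $\cQ\times\cZ$. Let $\varphi$ be any optimal test and $L=(1-\varphi)H$. Then $(Q,Z)$ is least favourable if and only if $Q\in\cQ(L)$, $E[Z\varphi H]=vE[Z]$ and
\begin{equation}\label{NP}
 \varphi=1\ \text{ on }\{HZ_Q>HZ\},\qquad \varphi=0\ \text{ on }\{HZ_Q<HZ\}.
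\end{equation}
In this case $Z\geq Z_Q$ on $\{L>0\}$.
\end{lemma}

\begin{proof}
The difference $p-d(Q,Z)$ equals
\begin{multline*}
 \big(\rho(-L)-E^Q[L]+\alpha(Q)\big)+E[L(Z_Q-Z)^+]\\
 +E[\varphi H(Z-Z_Q)^+]+\big(vE[Z]-E[Z\varphi H]\big).
\end{multline*}
All four terms are nonnegative. For the last one, add to $Z$ a small multiple of the density of a measure in $\cP$ and use $\varphi\in R_0$. The terms vanish exactly under the stated conditions.
\end{proof}

\section{Equivalent Martingale Measures}\label{sec3}
Theorem~4.9 of \citet{Rud07}, together with the duality statement preceding it, asserts that there is a least favourable pair in which $Z$ is the density of $\int_{\cP}P^*d\lambda$, and that
\begin{equation}\label{bind}
 E^{P^*}[\widetilde\varphi H]=v\quad\text{for $\lambda$-almost all }P^*\in\cP .
\end{equation}
The classical argument that characterizes attainable claims \citep{AS94} shows that this is too much to ask.

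\begin{proposition}\label{equiv}
Let $H$ be bounded and $v>\inf_{P^*\in\cP}E^{P^*}[H]$. Then $E^{P^*}[\varphi H]<v$ for all $\varphi\in R_0$ and $P^*\in\cP$. If also $p>0$, then no finite measure $\lambda$ on $\cP$ has the properties just described.
\end{proposition}

\begin{proof}
Suppose that $E^{P^*}[\varphi H]=v$. Take $X\in\cX$ with $X_0=v$ and $X_T\geq\varphi H$. Since $X$ is a $P^*$-supermartingale, it is a $P^*$-martingale with $X_T=\varphi H$. So $X$ is bounded, hence a martingale under every $P'\in\cP$. This gives $v=E^{P'}[\varphi H]\leq E^{P'}[H]$ for all $P'\in\cP$, a contradiction. Thus (\ref{bind}) forces $\lambda=0$. But $d(Q,0)=-\alpha(Q)\leq0<p$.
\end{proof}

If $\cP$ has two elements, they assign different probabilities to some event $A$. Take $H=1_A$, $\rho(f)=-E[f]$ and $v$ strictly between these probabilities. Then $p>0$ because $v<U_0$, and the proposition applies. So the assertion fails in every incomplete market.

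\begin{remark}
The proof of Theorem~4.8 in \citet{Rud07} uses that the bounded functions on $\cP$, with the Mackey topology of their pairing with countably additive measures, form a barrelled space. This is false when $\cP$ is infinite. The unit ball of the supremum norm is a barrel, and if it were a neighbourhood of zero, every bounded finitely additive measure on $\cP$ would be countably additive. Compare Remark~5.1 of \citet{RK10}.
\end{remark}

On a finite probability space, passing from $\cP$ to $\cP^a$ would repair the theorem by compactness. We now examine when it does so for continuous prices.

\section{Absolutely Continuous Martingale Measures}\label{sec4}

\subsection{The Markets and the Plan of the Proof}
For the necessity of (LB) we consider the following markets.

\begin{assumption}\label{ass}
All $P$-martingales are continuous. There are $P^0\in\cP$ and two $(\cF_t)$-Brownian motions $W$, $W^\perp$ under $P^0$ such that $W$ is a stochastic integral with respect to $S$ and $[W^\perp,S]=0$.
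\end{assumption}

This includes every It\^o market with $\cP\neq\emptyset$ in which the filtration is generated by $n$ independent Brownian motions and $1\leq d<n$ stocks have a volatility matrix of rank $d$. Under Assumption~\ref{ass} the space is atomless. The measures $P^0(\,\cdot\,|\,W^\perp_T>m)$ lie in $\cP^a$, so the martingale densities are not uniformly integrable and compactness is not available.

We proceed in four steps.
\begin{itemize}
\item[(i)] Solve a relaxed dual problem, in which densities may come from local martingales (Lemmas~\ref{polar} and~\ref{relaxed}).
\item[(ii)] Under (LB), stop the local martingale so that it becomes a martingale without loss of optimality (Theorem~\ref{suff}).
\item[(iii)] If (LB) fails, find an event on which some relaxed density, but no element of $\cZ$, is bounded away from zero (Proposition~\ref{uncov}).
\item[(iv)] Construct a claim whose optimal hedge falls short on such an event (Theorem~\ref{main}).
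\end{itemize}

\subsection{The Relaxed Dual Problem and Sufficiency}\label{sec42}
Assumption~\ref{ass} is not used in this subsection. Fix any $P^0\in\cP$, and write $Z^0=Z_{P^0}$ and $E^0=E^{P^0}$. Throughout Section~\ref{sec4}, martingale properties in proofs and lemmas refer to $P^0$. Let $\cN$ be the set of nonnegative c\`adl\`ag local martingales $N$ with $[N,S]=0$. For $N\in\cN$ and $X\in\cX$, the product $NX$ is a nonnegative local martingale, hence a supermartingale. By Bayes' rule and integration by parts,
\begin{equation}\label{ZN}
 \cZ=\{Z^0N_T:\ N\in\cN\text{ is a martingale}\}.
\end{equation}
For a random variable $Y\geq0$ put
\[
 g(Y)=\sup\{E[X_TY]:\ X\in\cX,\ X_0=1\}\ \geq E[Y].
\]
The next two lemmas are variants of known results, see \citet{LZ07} and \citet{CK01}. We prove them in the form that we need.

\begin{lemma}\label{polar}
Let $y\in[0,\infty)$. Then $g(Y)\leq y$ if and only if $Y\leq Z^0N_T$ for some $N\in\cN$ with $N_0=y$.
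\end{lemma}

\begin{proof}
The supermartingale property gives the `if' part. Let $g(Y)\leq y$. By the bipolar relation of \citet[Proposition~3.1]{KS99}, applied under $P^0$, there is a nonnegative c\`adl\`ag process $G$ with $G_0=y$ and $Z^0G_T\geq Y$ such that $GX$ is a supermartingale for all $X\in\cX$. Write $G=N-A$, with $N$ a local martingale and $A$ predictable and increasing from $0$. Then $N\geq G$, and it remains to show that $C=[N,S^i]$ vanishes for each $i$.

Choose a predictable $h$ with $|h|=1$ and $h\,dC=|dC|$, and let $X=\cE(n\int h\,dS^i)$, where $\cE$ is the stochastic exponential. The predictable finite variation part of $GX$ is $\int X(n|dC|-dA)$, and it must decrease. So $n\int_0^T|dC|\leq A_T$ for all $n$, and $C=0$.
\end{proof}

\begin{lemma}\label{relaxed}
There is a random variable $Y$ with $0\leq Y\leq Z_{\widetilde Q}$, $g(Y)<\infty$ and
\[
 p=E[HY]-v\,g(Y)-\alpha(\widetilde Q).
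\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of bounded $f\geq0$ that can be superhedged from capital $v$. By (\ref{outer}) and truncation,
\[
 p+\alpha(\widetilde Q)=\inf_{f\in\mathcal C}E^{\widetilde Q}[(H-f)^+]
 =\inf_{f\in\mathcal C}\ \max_{0\leq Y\leq Z_{\widetilde Q}}E[Y(H-f)].
\]
The last expectation is affine in each variable and weakly* continuous in $Y$, and $Y$ ranges over a convex weakly* compact subset of $L^\infty$. By the minimax theorem we may exchange $\inf$ and $\max$. Finally, $\sup_{f\in\mathcal C}E[Yf]=v\,g(Y)$ by monotone convergence.
\end{proof}

\begin{theorem}\label{suff}
If (LB) holds, then a least favourable pair exists for every risk measure, every claim and every capital.
\end{theorem}

\begin{proof}
Put $s_n=T/n$. A countable mixture of the measures in (LB) gives one $P^0\in\cP$ and $\cF_{s_n}$-measurable $\xi_n>0$ such that $Z^0\geq\xi_n$ for all $n$. We work with this $P^0$. Take $Y$ from Lemma~\ref{relaxed}, a constant $c\geq Y$, and $N\in\cN$ with $N_0=g(Y)$ and $Y\leq Z^0N_T$. Define
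\[
 \tau=\inf_n\ \inf\{t\in[s_n,T]:\ N_t\,\xi_n\geq c\},\qquad M_t=N_{t\wedge\tau},
\]
where $\inf\emptyset=\infty$. At every time $t$ in one of these sets we have $Z^0N_t\geq c$. By right continuity, $Z^0N_\tau\geq c$ on $\{\tau\leq T\}$. Hence $Z^0M_T\geq Y$.

We show that $M$ is a martingale. For $t\geq s_n$ we have $M_t\leq c/\xi_n+M_T$. So on the event $\{\xi_n\geq1/m\}\in\cF_{s_n}$, the local martingale $(M_t)_{t\geq s_n}$ has an integrable bound and keeps its expectation. Letting $m\to\infty$ gives $E^0[M_T]=E^0[M_{s_n}]$. Letting $n\to\infty$, Fatou's lemma gives $E^0[M_T]\geq M_0$. The supermartingale $M$ is therefore a martingale.

By (\ref{ZN}), $Z=Z^0M_T$ lies in $\cZ$. It satisfies $E[Z]=g(Y)$ and $Z_{\widetilde Q}\wedge Z\geq Y$. Thus $d(\widetilde Q,Z)\geq p$.
\end{proof}

\begin{remark}
Without (LB), one can still stop $N$ along a localizing sequence. Dominated convergence then gives $\sup d=p$. So there is never a duality gap, and only attainment is in question.
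\end{remark}

\subsection{Events that no Martingale Density Covers}
In this subsection and the next, Assumption~\ref{ass} holds and $P^0$ is the measure given there. We call an event $B$ \emph{covered} if $1_B\leq Z$ for some $Z\in\cZ$. Subsets and finite unions of covered events are covered.

Our basic tool is a time change that runs both Brownian motions for an infinite time before a given stopping time.

\begin{lemma}\label{clock}
Let $\tau$ be a stopping time with $0<\tau\leq T$. There is a predictable $h>0$ such that $\Gamma_t=\int_0^th^2\,du$ is finite for $t<\tau$ and tends to $\infty$ as $t\uparrow\tau$. With $t(u)$ the inverse of $\Gamma$, the processes
\[
 \beta_u=\int_0^{t(u)}h\,dW,\qquad \gamma_u=\int_0^{t(u)}h\,dW^\perp,\qquad u\geq0,
\]
are independent Brownian motions under $P^0$, and they are $\cF_\tau$-measurable. The martingale $P^0(F\,|\,\cF_t)$ belongs to $\cX$ if $F\in\sigma(\beta_1)$, and to $\cN$ if $F\in\sigma(\gamma_1)$.
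\end{lemma}

\begin{proof}
Since all martingales are continuous, $\tau$ is predictable. Let $0=\tau_0\leq\tau_1\leq\dots<\tau$ announce it. After passing to a subsequence, $P(\tau_{n+1}=\tau_n)<2^{-n}$. Choose constants $c_n>0$ with $P(c_n(\tau_{n+1}-\tau_n)<1)<2^{-n}$. Let $h^2=c_n$ on $(\tau_n,\tau_{n+1}]$ and $h=1$ elsewhere. The Borel--Cantelli lemma gives $\Gamma_{\tau-}=\infty$.

As $[W,W^\perp]=0$, L\'evy's theorem shows that $(\beta,\gamma)$ is a planar Brownian motion in the filtration $(\cF_{t(u)})$. For the last assertion, represent $1_F$ as an It\^o integral of $\beta$ or of $\gamma$ over $[0,1]$ and undo the time change. This writes $P^0(F\,|\,\cF_t)$ as a constant plus an integral of $W$ or of $W^\perp$, respectively.
\end{proof}

\begin{proposition}\label{uncov}
If (LB) fails, there is an uncovered event $B$ with $g(1_B)<\infty$.
\end{proposition}

\begin{proof}
Let (LB) fail at $s$. Then $0<s<T$. For an event $B$ define the $\cF_s$-measurable, $[0,\infty]$-valued random variable
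\[
 k(B)=\esssup\big\{E^0[X_T1_B/Z^0\,|\,\cF_s]:\ X\in\cX,\ X=1\text{ on }[0,s]\big\}.
\]
The map $k$ is monotone, subadditive and continuous along increasing sequences. It is also local: $k(A\cap B)=1_Ak(B)$ for $A\in\cF_s$, where $0\cdot\infty=0$. Moreover,
\begin{align}
 E[X_T1_B]&\leq E^0[X_sk(B)] &&\text{for all }X\in\cX,\label{k1}\\
 k(B)&\leq N_s &&\text{if }N\in\cN\text{ and }1_B\leq Z^0N_T.\label{k2}
\end{align}
For (\ref{k1}), divide $X$ by $X_s$ on $\{X_s>0\}$ and note that $X_T=0$ on $\{X_s=0\}$. Inequality (\ref{k2}) is the supermartingale property of $NX$.

\medskip
\noindent\emph{Case 1: $k(\Omega)<\infty$ almost surely.}
The events $B_m=\{k(\Omega)\leq m\}\in\cF_s$ satisfy $g(1_{B_m})\leq m$ by (\ref{k1}). Suppose that $1_{B_m}\leq Z_m\in\cZ$ for every $m$. For sufficiently small $c_m>0$, the sum $\sum c_mZ_m$ lies in $\cZ$. It dominates $\sum c_m1_{B_m}$, which is strictly positive and $\cF_s$-measurable. After normalization this contradicts the choice of $s$. So some $B_m$ is uncovered.

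\medskip
\noindent\emph{Case 2: $G=\{k(\Omega)=\infty\}$ has probability $P^0(G)=2q>0$.}
Let
\[
 \tau=s\wedge\inf\{t:\ P^0(G\,|\,\cF_t)\leq q\}.
\]
By continuity, $\tau>0$ and $P^0(G\,|\,\cF_\tau)\geq q$. We place the example of \citet{DS98} before $\tau$. With $\beta,\gamma$ from Lemma~\ref{clock}, put $x_u=e^{\beta_u-u/2}$ and $n_u=e^{\gamma_u-u/2}$. Let $\zeta_1$ be the first time at which $x=2$, let $\zeta_2$ be the first time at which $n=1/2$, and put $\zeta=\zeta_1\wedge\zeta_2$. Then $P^0(\zeta_1<\infty)=1/2$ and $P^0(\zeta_2<\infty)=1$. By independence and optional stopping, as $u\to\infty$,
\begin{align*}
 E^0[n_u1_{\{\zeta>u\}}]&=\big(1-\tfrac12P^0(\zeta_2\leq u)\big)\,P^0(\zeta_1>u)\to\tfrac14,\\
 E^0[x_un_u1_{\{\zeta>u\}}]&=\big(1-\tfrac12P^0(\zeta_2\leq u)\big)\big(1-2P^0(\zeta_1\leq u)\big)\to0 .
\end{align*}
Hence $E^0[n_\zeta]=3/4$ and $E^0[x_\zeta n_\zeta]=1$. Let $X$ and $N$ be $\cE(\int h\,dW)$ and $\cE(\int h\,dW^\perp)$, stopped at $t(\zeta)<\tau$. Then $X\in\cX$ and $N\in\cN$ are strictly positive and constant on $[\tau,T]$. The product $XN$ is a martingale, and $N$ is not.

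Next we construct an event $B$ with
\begin{equation}\label{target}
 N_s1_G\leq k(B)\leq N_s+1 .
\end{equation}
For $m\geq1$, partition $\Omega$ into events $A_{m,1},\dots,A_{m,m}$ of equal $P^0$-probability that are determined by $W^\perp_T-W^\perp_s$. The events
\[
 \{m-1<1/Z^0\leq m\}\cap A_{m,j},\qquad m\geq1,\ j\leq m,
\]
form a countable partition of $\Omega$, which we enumerate as $C_1,C_2,\dots$. The martingale $mP^0(A_{m,j}\,|\,\cF_t)$ lies in $\cN$ and equals $1$ at time $s$. Hence $k(C_i)\leq1$ for all $i$, by (\ref{k2}).

Put $B_j=C_1\cup\dots\cup C_j$ and $B_0=\emptyset$. Then $k(B_j)$ increases to $k(\Omega)$ in steps of size at most $1$. The index $J=\min\{j\geq0:k(B_j)\geq N_s1_G\}$ is finite and $\cF_s$-measurable. By locality, $B=\bigcup_j(\{J=j\}\cap B_j)$ satisfies (\ref{target}).

From (\ref{k1}) and (\ref{target}) we get $g(1_B)\leq N_0+1=2$. Suppose that $B$ is covered, say $1_B\leq Z^0M_T$ for a martingale $M\in\cN$. By (\ref{k2}) and (\ref{target}), $M_s\geq N_\tau1_G$. Conditioning on $\cF_\tau$ gives $M_\tau\geq qN_\tau$. For every stopping time $\tau'\leq\tau$ it follows that
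\[
 X_{\tau'}M_{\tau'}\geq E^0[X_\tau M_\tau\,|\,\cF_{\tau'}]\geq qE^0[X_\tau N_\tau\,|\,\cF_{\tau'}]=qX_{\tau'}N_{\tau'} .
\]
Since $X>0$, we obtain $N_t\leq M_{t\wedge\tau}/q$ for all $t$. A nonnegative local martingale dominated by a martingale is a martingale. This contradiction shows that $B$ is uncovered.
\end{proof}

\subsection{The Construction of the Claim}
The claim will have two parts. One is a replicable payoff on which capital is used efficiently. The other is a payment on an uncovered event, so expensive to hedge that the seller spends nothing on it. The next lemma provides both parts.

\begin{lemma}\label{paste}
Suppose that (LB) fails, and let $\delta>0$. There are an uncovered event $B$ and processes $X\in\cX$, $N\in\cN$ such that
\begin{itemize}
\item[(a)] $X_0>0$, $X\leq1$, $X_T=0$ on $B$, and $P(B\cup\{X_T>0\})\leq\delta$;
\item[(b)] $XN$ is a martingale;
\item[(c)] $Z^0N_T\leq1/2$ on $\{X_T>0\}$, and $Z^0N_T\geq1/\delta$ on $B$.
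\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: there are uncovered events with arbitrarily small $g$.}
Proposition~\ref{uncov} and Lemma~\ref{polar} give an uncovered event $C$ and $M\in\cN$ with $1_C\leq Z^0M_T$. Adding a constant, we may assume $M>0$. Apply Lemma~\ref{clock} to $\tau=T\wedge\inf\{t:M_t\geq2M_0\}$. Partition $\Omega$ into events $A_1,\dots,A_m\in\sigma(\gamma_1)$ of equal $P^0$-probability. The process
\[
 2M_0\,P^0(A_j\,|\,\cF_t)\,\frac{M_{t\vee\tau}}{M_\tau}
\]
lies in $\cN$, starts at $2M_0/m$ and ends at or above $1_{A_j}M_T$. So $g(1_{C\cap A_j})\leq2M_0/m$ for each $j$. At least one of the events $C\cap A_j$ is uncovered.

\medskip
\noindent\emph{Step 2: an efficient payoff.}
Consider the problem with $\rho(f)=-E[f]$, $H=1$ and $v=1/2$, for which $\widetilde Q=P$ and $p>0$. Let $X'$ be an optimal value process. Stopping it when it reaches $1$, we may assume $X'\leq1$. Lemma~\ref{relaxed} gives $0\leq Y\leq1$ with
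\[
 0<E[1-X'_T]=E[Y]-y/2,\qquad\text{where }y=g(Y).
\]
In particular $y\geq E[Y]>0$. Take $N'\in\cN$ with $N'_0=y$ and $Y\leq Z^0N'_T$. The last display can be rewritten as
\[
 E[(1-X'_T)(1-Y)]+E[X'_T(Z^0N'_T-Y)]+\big(X'_0N'_0-E^0[X'_TN'_T]\big)=0 .
\]
The three terms are nonnegative, so they vanish. Hence $X'N'$ is a martingale, and $Z^0N'_T=Y\leq1$ on $\{X'_T>0\}$.

\medskip
\noindent\emph{Step 3: pasting.}
Let $\eta=\min(\delta/2,\,y\delta/8)$. By Step~1 and Lemma~\ref{polar}, there are an uncovered event $B'$ and a strictly positive $N''\in\cN$ with $N''_0=\eta$ and $1_{B'}\leq Z^0N''_T$. In particular $P(B')\leq\eta$. Apply Lemma~\ref{clock} to
\[
 \tau=T\wedge\inf\{t:\ X'_t\leq1/4\ \text{ or }\ N'_t\leq y/2\ \text{ or }\ N''_t\geq2\eta\}.
\]
Choose disjoint events $F_1,F_2\in\sigma(\beta_1)$ with $0<P(F_i)\leq\eta$. The union of $B'\setminus F_1$ and $B'\setminus F_2$ is $B'$, so one of them is uncovered. Call it $B=B'\setminus F$, and define
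\[
 X_t=\frac14\,P^0(F\,|\,\cF_t)\,\frac{X'_{t\vee\tau}}{X'_\tau},\qquad
 N_t=\frac y4\left(1_F\frac{N'_{t\vee\tau}}{N'_\tau}+1_{F^c}\frac{N''_{t\vee\tau}}{N''_\tau}\right).
\]
Since $F\in\cF_\tau$, we have $X\in\cX$ and $N\in\cN$.

Property (a) holds because $X'_\tau\geq1/4$, $X_T=0$ outside $F$, and $P(B'\cup F)\leq2\eta$. Since $X'N'$ is a martingale, $E^0[X_TN_T]=yP^0(F)/16=X_0N_0$, which gives (b). On $\{X_T>0\}$ we have $Z^0N_T\leq(y/4)(2/y)=1/2$. On $B$ we have $Z^0N_T\geq y/(8\eta)\geq1/\delta$. This is (c).
\end{proof}

A risk measure is \emph{law invariant} if $\rho(f)$ depends only on the law of $f$ under $P$. On an atomless space this implies
\begin{equation}\label{jensen}
 \rho(E[f\,|\,\mathcal G])\leq\rho(f)\quad\text{for every $\sigma$-algebra }\mathcal G\subseteq\cF .
\end{equation}
See \citet[Section~4.5]{FS04} for bounded $f$. The inequality extends to $L^1$ by continuity.

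\begin{lemma}\label{law}
Let $\rho$ be law invariant. There is $\delta>0$ such that the following holds whenever $0\leq L\leq1$ and $P(L>0)\leq\delta$. Every $Q\in\cQ(L)$ satisfies $Z_Q\geq1/2$ on $\{L>0\}$, and some $Q\in\cQ(L)$ satisfies $1/2\leq Z_Q\leq1/\delta$ on $\Omega$.
\end{lemma}

\begin{proof}
Being convex and continuous, $\rho$ is Lipschitz on an open ball around $0$ in $L^1$, with some constant $K\geq1$. Let $\delta\leq1/(2K)$ be smaller than the radius of this ball. Take $Q\in\cQ(L)$. As $-Z_Q$ is a subgradient of $\rho$ at $-L$, we have $Z_Q\leq K$ and $Q(L>0)\leq1/2$. So $c=E[Z_Q\,|\,L=0]$ lies in $[1/2,K]$.

Let $Q'$ have density $Z_Q$ on $\{L>0\}$ and $c$ on $\{L=0\}$. This density is a conditional expectation of $Z_Q$. Hence (\ref{rep}) and (\ref{jensen}) give $\alpha(Q')\leq\alpha(Q)$, and so $Q'\in\cQ(L)$. Both assertions follow once we show that $Z_Q\geq c$ on $\{L>0\}$.

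Suppose that $\{L>0,\ Z_Q\leq c'\}$ has positive probability for some $c'<c$, and let $A$ be a subset of positive probability. Let $L'$ be obtained by replacing $L$ with its mean on $A\cup\{L=0\}$. By (\ref{jensen}), $\rho(-L')\leq\rho(-L)$, and therefore $E^{Q'}[L']\leq E^{Q'}[L]$. This yields
\[
 \frac{E[L1_A]}{P(A)+P(L=0)}\;c\,P(L=0)\leq c'E[L1_A].
\]
The space is atomless, so $P(A)$ can be taken arbitrarily small. We get $c\leq c'$, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and let $\rho$ be a law-invariant risk measure. The following are equivalent.
\begin{itemize}
\item[(i)] Condition (LB) holds.
\item[(ii)] A least favourable pair exists for every risk measure, every claim and every capital.
\item[(iii)] A least favourable pair exists for $\rho$, every bounded claim and every capital.
\end{itemize}
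If (LB) fails, then for every $\varepsilon\in(0,1)$ there is a claim $H\leq1$ that has no least favourable pair for $\rho$ at any capital $v\in(0,(1-\varepsilon)U_0]$.
\end{theorem}

\begin{proof}
Theorem~\ref{suff} shows that (i) implies (ii), and (ii) clearly implies (iii). It remains to prove the last assertion. Take $\delta$ from Lemma~\ref{law} and $B,X,N$ from Lemma~\ref{paste}. Define
\[
 H=X_T+\varepsilon X_01_B .
\]
Then $H\leq1$, $P(H>0)\leq\delta$ and $X_0\leq U_0\leq(1+\varepsilon)X_0$. Let $0<v\leq(1-\varepsilon)U_0$, so that $v<X_0$.

We first find an optimal hedge that stays below $X$. Let $V\in\cX$ be optimal in (\ref{primal}). Put $\zeta=\inf\{t:V_t=X_t\}$ and $A=\{\zeta\leq T\}$. Let $\overline V$ follow $V$ before $\zeta$ and $X$ from $\zeta$ on. By continuity, $\overline V\in\cX$, $\overline V_0=v$ and $\overline V\leq X$. The shortfalls
\[
 L=(H-V_T)^+,\qquad \overline L=(H-\overline V_T)^+
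\]
agree outside $A$. On $A$ we have $\overline L=\varepsilon X_01_B$.

By Lemma~\ref{law} there is $Q\in\cQ(\overline L)$ with $1/2\leq Z_Q\leq1/\delta$. We claim that
\begin{equation}\label{point}
 Z_Q(L-\overline L)\geq Z^0N_T(X_T-V_T)\quad\text{on }A .
\end{equation}
On $A\cap B$ we have $X_T=0$, $L-\overline L\geq-V_T$ and $Z_Q\leq Z^0N_T$. On $A\cap\{X_T>0\}$ we have $L-\overline L=(X_T-V_T)^+$ and $Z_Q\geq Z^0N_T$. On the rest of $A$, the left side is zero and the right side is nonpositive. This proves (\ref{point}).

Since $NX$ is a martingale and $NV$ a supermartingale,
\begin{align*}
 \rho(-L)-\rho(-\overline L)\geq E^Q[L-\overline L]
 &\geq E^0[N_T(X_T-V_T)1_A]\\
 &\geq E^0[N_\zeta(X_\zeta-V_\zeta)1_A]=0 .
\end{align*}
So $\overline V$ is optimal as well. On $B$ we have $\overline V_T\leq X_T=0$, and hence $\overline L>0$.

Suppose that $(Q',Z)$ is least favourable. Lemma~\ref{slack}, applied to the optimal shortfall $\overline L$, gives $Q'\in\cQ(\overline L)$ and $Z\geq Z_{Q'}$ on $B$. By Lemma~\ref{law}, $Z_{Q'}\geq1/2$ on $B$. Thus $1_B\leq2Z\in\cZ$, although $B$ is uncovered.
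\end{proof}

\begin{remark}
Condition (LB) holds if some martingale density is bounded below by a positive constant, but it is strictly weaker. Let $(W,W^\perp)$ be a planar $P^0$-Brownian motion generating the filtration, and let $S=W$. For $n\geq1$, let $A_n$ be an event of $P^0$-probability $2^{-n}$ determined by the increment of $W$ over $[2^{-n}T,2^{1-n}T]$. Define $P$ by $dP/dP^0=(1+\sum_j1_{A_j})/2$. For $s\geq2^{-n}T$,
\[
 Z^0\geq\frac{2}{1+n+\sum_{j>n}1_{A_j}},
\]
and the right side is strictly positive and $\cF_s$-measurable. So (LB) holds. On the other hand, every $P^*\in\cP$ agrees with $P^0$ on $\sigma(W)$. A bound $Z_{P^*}\geq c>0$ would therefore give $dP/dP^0\leq1/c$, whereas this density is unbounded.
\end{remark}

\section{The Black--Scholes and Heston Models}\label{sec5}
Suppose that $Z_{P^*}\geq\xi>0$, where $P^*\in\cP$ and $\xi$ is $\cF_s$-measurable. Then every $X\in\cX$ with $X_s=1$ satisfies
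\begin{equation}\label{test}
 E[X_T\,|\,\cF_s]\leq E[Z_{P^*}\,|\,\cF_s]/\xi<\infty .
\end{equation}
To disprove (LB), it thus suffices to find strategies starting at some $s>0$ whose conditional expected values exceed every constant. In both models below, the filtration is generated by independent $P$-Brownian motions $w$ and $w'$.

\begin{corollary}
Let $dS=S(\mu\,dt+\sigma\,dw)$ with $S_0,\sigma>0$ and $\mu\in\R$. Then Assumption~\ref{ass} holds, and (LB) holds if and only if $\mu=0$.
\end{corollary}

\begin{proof}
Take $Z^0=\cE(-(\mu/\sigma)w)_T$, $W_t=w_t+\mu t/\sigma$ and $W^\perp=w'$. If $\mu=0$, then $P\in\cP$. Otherwise, holding a constant proportion $a$ of wealth in the stock after time $s<T$ gives $E[X_T\,|\,\cF_s]=e^{a\mu(T-s)}$, which is unbounded in $a$.
\end{proof}

In this market an optimal martingale measure exists for every utility function whose relative risk aversion is bounded away from zero and infinity \citep[Example~5.2]{KW16}. By Theorem~\ref{main}, the corresponding statement for convex hedging fails for every nonzero drift.

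The Heston model, with excess return proportional to the variance $\nu$, is
\[
 dS=S(\mu\nu\,dt+\sqrt\nu\,dw),\qquad d\nu=\kappa(\theta-\nu)\,dt+\sigma\sqrt\nu\,d\widehat w,
\]
where $\widehat w=rw+\sqrt{1-r^2}\,w'$. Here $S_0,\nu_0,\kappa,\theta,\sigma>0$, $\mu\in\R$ and $|r|<1$. The Feller condition is not required.

\begin{theorem}\label{heston}
The Heston model satisfies Assumption~\ref{ass}. It satisfies (LB) if and only if
\begin{equation}\label{thr}
 \mu(\mu\sigma+2\kappa r)\leq0 .
\end{equation}
\end{theorem}

\begin{proof}
For $t>0$, the variable $\nu_t$ has a scaled noncentral chi-square law. In particular $\nu_t>0$ almost surely, and $\sup_{t\leq T}E[e^{c\nu_t}]<\infty$ for small $c>0$. Let $c_1,c_2$ be bounded measurable deterministic functions. By Jensen's inequality,
\begin{equation}\label{expo}
 \cE\Big(\int\sqrt\nu\,(c_1\,dw+c_2\,dw')\Big)
\end{equation}
satisfies Novikov's condition on all sufficiently short intervals. Hence it is a $P$-martingale \citep[Corollary~3.5.14]{KaSh91}. Assumption~\ref{ass} therefore holds with $Z^0=\cE(-\mu\int\sqrt\nu\,dw)_T$, $W=\int1_{\{\nu>0\}}(S\sqrt\nu)^{-1}dS$ and $W^\perp=w'$.

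If $\mu=0$, then $P\in\cP$, and both (LB) and (\ref{thr}) hold. Let $\mu\neq0$ and put $f(b)=\sigma^2b^2/2-\kappa b$. The function $b\mapsto\mu+r\sigma b$ has a zero in $[0,\infty)$ exactly when $\mu r<0$. This zero is $b^*=-\mu/(r\sigma)>0$, and
\[
 f(b^*)=\frac{\mu(\mu\sigma+2\kappa r)}{2r^2\sigma}.
\]

Suppose that (\ref{thr}) holds. Then $\mu r<0$ and $f(b^*)\leq0$. Since $b^*\sigma r=-\mu$, Girsanov's theorem shows that $Z=\cE(b^*\sigma\int\sqrt\nu\,d\widehat w)_T$ is the density of a measure in $\cP$. The equation for $\nu$ gives
\[
 Z=\exp\Big(b^*(\nu_T-\nu_0-\kappa\theta T)-f(b^*)\int_0^T\nu_t\,dt\Big)\geq e^{-b^*(\nu_0+\kappa\theta T)} .
\]
So (LB) holds.

Suppose that (\ref{thr}) fails. Fix $s=T/2$ and $n\geq1$. Choose a continuous, strictly decreasing, piecewise $C^1$ function $b$ on $[s,T]$, with bounded derivative, such that $b(T)=0$ and $\int_s^Tb\,dt\geq n$. If $\mu r<0$, we also require that $b$ crosses $b^*$ at an interior time and solves $b'=-f(b)$ near that time. This is possible because $f(b^*)>0$. Define $a=0$ near the crossing and
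\[
 a=-\frac{b'+f(b)}{\mu+r\sigma b}
\]
elsewhere. Then $a$ is bounded, and $b'+a(\mu+r\sigma b)+f(b)=0$ almost everywhere on $[s,T]$.

Let $X=1$ on $[0,s]$ and $dX=aX\,dS/S$ afterwards. By It\^o's formula, the process
\[
 M_t=X_t\exp\Big(b(t)\nu_t+\kappa\theta\int_t^Tb(u)\,du\Big),\qquad t\in[s,T],
\]
satisfies
\[
 \frac{dM}{M}=\nu\big(b'+a(\mu+r\sigma b)+f(b)\big)\,dt+\sqrt\nu\,(a\,dw+\sigma b\,d\widehat w).
\]
The drift vanishes, so $M/M_s$ has the form (\ref{expo}). Hence $E[X_T\,|\,\cF_s]=M_s\geq e^{\kappa\theta n}$. As $n$ is arbitrary, (\ref{test}) shows that (LB) fails.
\end{proof}

\begin{remark}
The combination of parameters in (\ref{thr}) also appears in the condition of \citet{Kra05} for power utility maximization. The threshold does not depend on $T$, $\theta$ or $\nu_0$. For example, if $\mu=3$, $\sigma=0.4$ and $\kappa=2$, then least favourable pairs exist for all claims exactly when $r\leq-0.3$.
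\end{remark}

\noindent In conclusion, the optimal strategy always superhedges a modified claim. In the markets of Assumption~\ref{ass}, a least favourable martingale measure describes this claim for all payoffs, capitals and risk measures precisely when (LB) holds, and even then the measure cannot in general be chosen equivalent to $P$.

\end{document}
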